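# Sharp limits of Ulam–Hyers stability for generalized Caputo fractional complementarity systems with one constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much Ulam–Hyers stability remains in a generalized Caputo fractional linear complementarity system without strong monotonicity. We assume one constraint, order $0<\alpha<1$, relative degree $r$ with positive leading Markov parameter, $r\alpha<2$, and a strictly feasible initial state. A small residual $\varepsilon$ moves the state by $O(\varepsilon)$ if $r=1$. If $r=2$ and $\alpha\le 1/2$, the optimal bound is $O(\varepsilon^{1-\alpha})$. If $r=2$ and $\alpha>1/2$, every solution is Hölder stable, but the exponent can be arbitrarily small. If $r\ge3$ and the multiplier is nonzero, arbitrarily small residuals move the state arbitrarily far. For the output, the thresholds of Lipschitz and Hölder stability are $r\alpha=1$ and $(r-1)\alpha=1$.

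**Keywords:** Generalized Caputo derivative; complementarity system; Ulam–Hyers stability; relative degree

**Mathematics Subject Classification:** 34A08; 34D10; 49J40; 90C33

## 1 Introduction

Differential variational inequalities, studied systematically by Pang and Stewart [1], couple a differential equation with a variational inequality. Loi and Vu [2] studied their Ulam–Hyers stability. Du, Lu, Jiang and Xie [3] gave uniqueness and stability results for strongly monotone quasi-variational inequalities coupled with a Caputo–Katugampola equation. Wu et al. [4] used strong pseudomonotonicity instead, with an Atangana–Baleanu derivative. In [3, 4] the inequality determines the multiplier as a Lipschitz function of the state, and Gronwall's lemma then gives stability.

The application in [3] is the system
$${}^cD^{\alpha,\rho}_{0^+}x=Ax+Bu,\qquad y=Cx+Du,\qquad 0\le u\perp y\ge0 .$$
With one constraint, strong monotonicity means $D>0$. This excludes the pure state constraint $Cx\ge0$, for which $D=0$. As for systems of integer order [5], the relevant quantity is then the relative degree, the least $r$ with $CA^{r-1}B\neq0$.

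Eliminating $x$ gives a convolution complementarity problem of index $r\alpha$. Stewart [6] and Stewart and Wendt [7] proved existence and uniqueness results for such problems of index at most one; see also [8, Chapter 7]. Stewart [9] showed that uniqueness fails for general data when the index lies between one and two.

This paper determines how far the stability conclusions of [3] extend to $D=0$. Assume one constraint, $0<\alpha<1$, $CA^{r-1}B>0$, $Cx_0>0$ and $r\alpha<2$. We prove that there is a unique solution, and that a small residual $\varepsilon$ causes the following worst errors in the supremum norm.

| Range | Error in the state $x$ |
|---|---|
| $r=1$ | $O(\varepsilon)$ |
| $r=2,\ \alpha\le1/2$ | $O(\varepsilon^{1-\alpha})$, attained if the first contact is transversal |
| $r=2,\ \alpha>1/2$ | $O(\varepsilon^\kappa)$, where $\kappa>0$ cannot be chosen uniformly over systems |
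| $r\ge3$ | infinite if $u\not\equiv0$ |

| Range | Error in the output $y$ |
|---|---|
| $r\alpha\le1$ | $O(\varepsilon)$ |
| $(r-1)\alpha\le1<r\alpha$ | $O(\varepsilon^\kappa)$, where $\kappa>0$ cannot be chosen uniformly over systems |
| $(r-1)\alpha>1$ | infinite if $u\not\equiv0$ |

In particular, the supremum of the state exponents valid for all these systems with $r=2$ jumps from $1/2$ to $0$ as $\alpha$ passes $1/2$.

To our knowledge, two parts are new. The first is the classification itself, with its matching lower bounds. The second is a quantitative stability estimate inside the range of indices where [9] shows that uniqueness can fail. Uniqueness for $r\alpha\le1$ is essentially known [6, 7], and the Lipschitz bound in that range is the analogue of the classical bound for the Skorokhod map (see [10]). The use of analyticity to continue a solution through contact goes back to rigid impact theory; see Ballard [11]. Our last example iterates a fractional version of Nordmark's grazing singularity [12].

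Section 2 contains the definitions and basic lemmas. Section 3 proves the stability estimates and the instability results. Section 4 constructs systems with arbitrarily small exponents.

## 2 Preliminaries

Let $I=[0,T]$, $0<\alpha<1$, $\rho>0$, $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times1}$ and $0\ne C\in\mathbb R^{1\times n}$. We study
$$\begin{cases}{}^cD^{\alpha,\rho}_{0^+}x(t)=Ax(t)+Bu(t),\quad y(t)=Cx(t),\\ 0\le u(t)\perp y(t)\ge0\quad\text{for a.e. }t\in I,\\ x(0)=x_0.\end{cases}\tag{2.1}$$
We write $\|\cdot\|_t$ for the essential supremum norm on $[0,t]$, and $\|\cdot\|=\|\cdot\|_T$.

**Definition 1** An *$\varepsilon$-solution* of (2.1) is a triple $(x,u,y)$ such that $x$ and $u$ are integrable for $t^{\rho-1}dt$, $y$ is continuous, and, almost everywhere, $y=Cx$, $0\le u\perp y\ge0$ and
$$x(t)=x_0+\frac{\rho^{1-\alpha}}{\Gamma(\alpha)}\int_0^t s^{\rho-1}(t^\rho-s^\rho)^{\alpha-1}(Ax+Bu+\eta)(s)\,ds$$
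for some measurable residual $\eta$ with $\|\eta\|\le\varepsilon$. A *solution* is a $0$-solution.

**Definition 2** If (2.1) has a unique solution $(x,u,y)$, put
$$\Theta_x(\varepsilon)=\sup\|\tilde x-x\|,\qquad \Theta_y(\varepsilon)=\sup\|\tilde y-y\|,$$
where the suprema run over all $\varepsilon$-solutions $(\tilde x,\tilde u,\tilde y)$. The problem is *Ulam–Hyers stable* if $\Theta_x(\varepsilon)=O(\varepsilon)$, and *generalized Ulam–Hyers stable* if $\Theta_x(\varepsilon)\to0$, as $\varepsilon\to0$.

**Remark 1** These are the small-$\varepsilon$ forms of [3, Definitions 5 and 6], whose Mittag-Leffler factor is bounded on $I$. We allow integrable states and multipliers because $u$ can be unbounded at an impact. All our lower bounds use continuous residuals.

**Remark 2** The change of time $t\mapsto t^\rho/\rho$ reduces the problem to $\rho=1$ and preserves supremum norms. We take $\rho=1$ from now on.

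Unless stated otherwise, functions vanish for $t<0$. Put $Y_\sigma(t)=t_+^{\sigma-1}/\Gamma(\sigma)$ for $\sigma>0$, and define distributions $Y_\sigma$ for all real $\sigma$ by $Y_{\sigma-1}=Y_\sigma'$. Then $Y_0$ is the Dirac mass and $Y_\sigma*Y_\tau=Y_{\sigma+\tau}$. Write $I^\sigma g=Y_\sigma*g$ and $g^-=\max\{-g,0\}$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

The positive constants $M$ and $c$ may change from line to line. They may depend on the data, but not on $\varepsilon$ or on the $\varepsilon$-solution.

**Lemma 1** ([13, Theorem 6.1], Marchaud's formula) Let $0<\sigma<1$, $g\in L^1(I)$ and $v=I^\sigma g$. As $h\downarrow0$,
$$\frac{\sigma}{\Gamma(1-\sigma)}\int_h^\infty\frac{v(t)-v(t-s)}{s^{1+\sigma}}\,ds\longrightarrow g(t)\quad\text{in }L^1(I).$$

We also need the following form of the maximum principle.

**Lemma 2** Let $0<\sigma\le1$, $g\in L^1(0,b)$, $v=I^\sigma g$ and $\lambda\ge0$. If $g\le0$ a.e. on $\{v>\lambda\}$, then $v\le\lambda$ a.e. on $[0,b]$.

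**Proof** Put $\psi=(v-\lambda)^+$. If $\sigma=1$, then $\psi'\le0$ and $\psi(0)=0$. If $\sigma<1$, use
$$1_{\{v>\lambda\}}(t)\,\big(v(t)-v(t-s)\big)\ge\psi(t)-\psi(t-s).$$
The integral of the right side over $t\in[0,b]$ is nonnegative, and equals $\int_0^b\psi$ when $s\ge b$. Lemma 1 therefore gives $0\ge\int_{\{v>\lambda\}}g\ge c\int_0^b\psi$. □

Set
$$G=\sum_{j\ge0}A^jY_{(j+1)\alpha},\qquad k=CGB,\qquad q=\sum_{j\ge0}CA^jx_0\,Y_{j\alpha+1}.$$
For a continuous function $q_*$, let $\mathrm{CP}(q_*)$ be the problem of finding $u\in L^1$ such that $y=q_*+k*u$ is continuous and $0\le u\perp y\ge0$ a.e.

**Lemma 3** The multiplier of an $\varepsilon$-solution solves $\mathrm{CP}(q+d)$ for some $d=I^\alpha\eta_1$ with $\|\eta_1\|\le M\varepsilon$. Conversely, if $\|\eta_1\|\le\varepsilon$ and $d=I^\alpha\eta_1$, every solution of $\mathrm{CP}(q+d)$ gives an $M\varepsilon$-solution with the same $u$ and $y$.

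**Proof** The integral equation in Definition 1 is equivalent to
$$x=\sum_{j\ge0}A^jx_0Y_{j\alpha+1}+G*(Bu+\eta).$$
This gives the first claim with $\eta_1=C\eta+CAG*\eta$. For the second, choose a vector $e$ with $Ce=1$ and put $\eta=e\eta_1-Ae\,d$. Then $G*\eta=e\,d$. □

## 3 Main Results

We impose the following conditions throughout this section.

**(A1)** For some $r\ge1$, $CA^{j-1}B=0$ for $1\le j<r$, and $CA^{r-1}B>0$.

**(A2)** $Cx_0>0$.

**(A3)** $\beta:=r\alpha<2$.

After rescaling $u$, we may assume $CA^{r-1}B=1$. Then
$$k=(Y_0+\ell)*Y_\beta,\qquad \ell=\sum_{j\ge1}CA^{r+j-1}B\,Y_{j\alpha},\qquad |\ell|\le MY_\alpha\ \text{ on }I.$$
Inverting a convergent power series shows that $Y_0+\ell$ has a convolution inverse
$$J=\sum_{j\ge0}\gamma_jY_{j\alpha},\qquad\gamma_0=1,\quad|\gamma_j|\le M^j.$$
Fix $0<t_0<T/2$ such that $q>0$ on $[0,2t_0]$.

We call the first contact *transversal* if, for some $b<T$, we have $q>0$ on $[0,b)$ and $q(b)=0>q'(b)$.

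**Remark 3** Every system with $r\ge2$ has initial states with a transversal first contact. Indeed, $C$ and $CA$ are linearly independent. Choose $x_0$, in a fixed bounded set, with $CAx_0=-1$ and $Cx_0>0$ small. Then $q(0)$ is small and $q'=-Y_\alpha+O(t^{2\alpha-1})$.

Condition (A3) cannot be dropped. If $\beta\ge2$ and the first contact is transversal, a solution would have $u=0$ on $[0,b]$ and $(k*u)(t)=o(t-b)$. This forces $y<0$ just after $b$.

**Lemma 4** Let $\beta\le1$.

(i) If $u_i$ solves $\mathrm{CP}(q_i)$ for $i=1,2$, then $\|I^\beta(u_1-u_2)\|\le M\|q_1-q_2\|$.

(ii) $\mathrm{CP}(q)$ has a bounded solution $u$, and its output is Lipschitz on $[t_0,T]$.

(iii) For small $\varepsilon\ge0$, every $\varepsilon$-solution satisfies $\tilde y>0$ on $[0,2t_0]$ and
$$|I^\beta\tilde u(t)-I^\beta\tilde u(t-s)|\le M(s+\varepsilon s^\alpha),\qquad t\in I,\ s>0.\tag{3.1}$$

**Proof** Put $v=I^\beta(u_1-u_2)$. We have $y_1-y_2=q_1-q_2+\ell*v+v$, and convolution with $J$ shows that $v$ is continuous. Fix $t$ and let $\lambda=\|q_1-q_2\|+\|\ell*v\|_t$. At points of $[0,t]$ where $v>\lambda$ we have $y_1>0$, so $u_1-u_2\le0$. Lemma 2 and symmetry give $\|v\|_t\le\lambda$. Thus $V(t)=\|v\|_t$ satisfies $V\le\|q_1-q_2\|+MI^\alpha V$. Iterating this inequality proves (i).

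Let $\bar q(t)=q(\max\{t,t_0\})$ for all $t\le T$, including negative $t$. This function is Lipschitz, and $\bar q=q(t_0)+I^\beta\bar f$ with $\bar f=I^{1-\beta}\bar q'$ bounded. By Picard iteration, the equations
$$u_j=j\,y_j^-,\qquad y_j=\bar q+k*u_j$$
have a unique continuous solution, and $u_j=0$ on $[0,2t_0]$. Moreover,
$$q(t_0)-y_j=I^\beta(-\bar f-\ell*u_j-u_j).$$
With $\lambda=\|\bar f+\ell*u_j\|_t$, the integrand is nonpositive at points of $[0,t]$ where the left side exceeds $q(t_0)+\lambda/j$. Lemma 2 gives $\|u_j\|_t\le\lambda$. Iteration then bounds $\|u_j\|$ independently of $j$.

Along a subsequence, $u_j\to u$ weakly-star and $y_j$ converges uniformly. Since $y_j^-\to0$ and $u_jy_j\le0$, the limit solves $\mathrm{CP}(\bar q)$. It vanishes on $[0,2t_0]$, so it also solves $\mathrm{CP}(q)$.

By (i), $\|\tilde y-y\|\le M\varepsilon$. For small $\varepsilon$ this gives $\tilde y>0$ and $\tilde u=0$ on $[0,2t_0]$. Hence $\tilde u$ solves $\mathrm{CP}(\bar q+d)$, and $\tilde u(\cdot-s)$ solves the problem with data $(\bar q+d)(\cdot-s)$. Since $|d(t)-d(t-s)|\le M\varepsilon s^\alpha$, part (i) gives (3.1). Taking $\varepsilon=0$ proves the Lipschitz claim in (ii). □

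For $1<\beta<2$ we use the convolution inverse $L=J*Y_{-\beta}$ of $k$. On $t>0$ it equals
$$\nu(t)=\sum_{j\ge0}\gamma_j\frac{t^{j\alpha-\beta-1}}{\Gamma(j\alpha-\beta)},$$
which is holomorphic for $\operatorname{Re}t>0$.

**Lemma 5** Let $1<\beta<2$. There is $\delta>0$ such that, on $(0,\delta]$, we have $k>0$, $k'>0$ and $(-1)^j\nu^{(j)}>0$ for all $j\ge0$.

**Proof** The claims about $k$ follow from its series. Put $H(s)=\sum\gamma_js^{\beta-j\alpha}$. For large $R$, Hankel's formula for $1/\Gamma$ gives
$$\nu(t)=\frac1{2\pi i}\int_{|s|=R,\ |\arg s|<\pi}e^{st}H(s)\,ds-\frac1\pi\int_R^\infty e^{-\lambda t}\operatorname{Im}H(\lambda e^{i\pi})\,d\lambda .$$
Here $\operatorname{Im}H(\lambda e^{i\pi})\sim\lambda^\beta\sin\pi\beta$, and $\sin\pi\beta<0$. So we may assume that $\operatorname{Im}H(\lambda e^{i\pi})\le-\pi$ for $\lambda\ge R$. Then
$$(-1)^j\nu^{(j)}(t)\ge R^j\big(t^{-1}e^{-Rt}-Me^{Rt}\big)$$
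with $M$ independent of $j$. □

A *free phase* is an interval on which $u=0$ a.e. A *contact phase* is an interval on which $y=0$.

**Lemma 6** Let $1<\beta<2$ and $0\le a_0<a_1\le T$. Let $q_*\in C[0,\infty)$, and suppose that $q_*$ and $f=L*q_*$ are real analytic on $(a_0,\infty)$. Then every solution of $\mathrm{CP}(q_*)$ on $[0,a_1]$ extends to $I$ in such a way that $[a_1,T]$ is a finite union of phases.

In particular, $\mathrm{CP}(q)$ has a solution with finitely many phases. Its output is Lipschitz on $[t_0,T]$, and
$$\int_{t-h}^tu(s)\,ds\le Mh^{2-\beta},\qquad t\in I,\ h>0.\tag{3.2}$$

**Proof** *Step 1: restarting at a contact time.* Suppose that $u$ is a solution on $[0,a]$, where $a\ge a_1$, and that $y(a)=0$. Constants in Steps 1 and 2 may depend on $a$ and $u$. Define
$$P_a(t)=\int_0^a\nu(t-s)y(s)\,ds-f(t),\qquad t>a.$$
Since $k'$ is bounded below and $u\ge0$, the function $(k*u)'=k'*u$ is bounded below. Hence $0\le y(s)\le M(a-s)$ on $[0,a]$, and so
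$$|P_a(t)|\le M(t-a)^{1-\beta},\qquad a<t\le T.\tag{3.3}$$
We claim that, for every integrable extension of $u$, the function $y=q_*+k*u$ satisfies
$$y(t)=\int_a^tk(t-s)\big(u(s)-P_a(s)\big)\,ds,\qquad t\ge a.\tag{3.4}$$

The distribution $L*(y1_{(a,\infty)})$ vanishes to the left of $a$ and equals $u-P_a$ to its right. It therefore differs from $(u-P_a)1_{(a,\infty)}$ by a distribution supported at $a$. Convolving with $k$, we see that the two sides of (3.4) differ by a finite sum $\sum_j d_jk^{(j)}(t-a)$.

Both sides of (3.4) are $o((t-a)^{\beta-1})$ as $t\downarrow a$. For the right side this follows from integrability. For the left side, apply dominated convergence to $(y(t)-y(a))/(t-a)^{\beta-1}$, noting that $k$ is $(\beta-1)$-Hölder and is differentiable away from $0$. Since $k^{(j)}(t)\sim t^{\beta-1-j}/\Gamma(\beta-j)$, all $d_j$ vanish.

*Step 2: choosing the next phase.* Write $P_a=S+\phi$, where
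$$S(t)=\int_{\max\{0,a-\delta/2\}}^a\nu(t-s)y(s)\,ds$$
and $\phi$ is analytic at $a$. By Lemma 5, $(-1)^jS^{(j)}$ is nonnegative and nonincreasing on $(a,a+\delta/2)$.

Suppose that zeros of $P_a$ accumulate at $a$. By Rolle's theorem, so do zeros of each derivative. Hence $\sup|S^{(j)}|=|\phi^{(j)}(a)|\le M^{j+1}j!$ on that interval. Thus $P_a$ extends analytically to $a$, and so vanishes near $a$.

It follows that, just to the right of $a$, either $P_a\ge0$ or $P_a<0$. In the first case, $u=P_a$ continues the solution by a contact phase, by (3.4). In the second case, $u=0$ continues it by a free phase. If $y(a_1)>0$, we begin with a free phase. Keep each choice for as long as it gives a solution, and then repeat. Every phase that ends before $T$ ends at a zero of $y$. By maximality, a contact phase is followed by a free phase.

*Step 3: phases do not accumulate.* Suppose that the switching times increase to some $t_*\le T$ without reaching it. Then there are switching times $b$ arbitrarily close to $t_*$ with $P_b<0$ just after $b$. We show that $P_b\le0$ on $(b,t_*)$ when such a $b$ is close enough to $t_*$. By (3.4), the free phase starting at $b$ then reaches $t_*$, a contradiction.

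Fix a switching time $b_0>t_*-\delta$ and expand $P_{b_0}(t_*-\tau)=\sum\phi_j\tau^j$ near $\tau=0$. For $b$ close to $t_*$ and $0<\tau<t_*-b$, Taylor expansion of $\nu$ gives
$$P_b(t_*-\tau)=\sum_{j\ge0}p_j(b)\tau^j,\qquad p_j(b)=\phi_j+\frac1{j!}\int_{b_0}^b(-1)^j\nu^{(j)}(t_*-s)y(s)\,ds.$$
Each $p_j(b)$ is at least $\phi_j$ and is nondecreasing in $b$. If all $p_j(b)$ are nonpositive, the claim holds.

Otherwise, let $m$ be the least index for which $p_m(b_1)>0$ for some $b_1$. For $b\ge b_1$, the terms with $j<m$ contribute nonnegatively to the derivative below, so
$$\tau^{1/2}\frac{d}{d\tau}\Big[\tau^{1/2-m}P_b(t_*-\tau)\Big]\ge\frac{p_m(b_1)}2-\sum_{j>m}\Big(j-m+\frac12\Big)|\phi_j|\tau^{j-m}.$$
The right side is positive for small $\tau$, independently of $b$. Thus, for $b$ close to $t_*$, the expression in brackets increases on $(0,t_*-b)$. It is negative near the right endpoint, and hence throughout. This proves the claim.

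*Step 4: the case $q_*=q$.* The series for $q$ and $L*q$ are analytic on $(0,\infty)$, so we may start from $u=0$ on $[0,t_0]$. Estimate (3.3) on the finitely many contact phases gives (3.2). On the first free phase, $y=q$. On a later free phase starting at $a$, we have $\phi\le P_a<0$ near $a$. So $P_a$ is bounded, and (3.4) shows that $y'$ is bounded. □

From now on, $(x,u,y)$ is the solution constructed in Lemma 4 or Lemma 6, and $(\tilde x,\tilde u,\tilde y)$ is an $\varepsilon$-solution. For small $\varepsilon$ we have $\tilde y>0$ on $[0,2t_0]$. If $\beta\le1$ this is Lemma 4(iii). If $\beta>1$ it holds because $\tilde y=q+d$ up to its first zero. Put
$$z=\tilde u-u,\quad w=\tilde y-y,\quad v=I^\beta z,\quad \omega(t)=\varepsilon+\|v\|_t,\quad \mu(t)=\|w^-\|_t .$$
Then
$$w=d+k*z=d+v+\ell*v,\qquad \mu(t)\le\|w\|_t\le M\omega(t).\tag{3.5}$$
The identity $\tilde x-x=BI^\alpha z+I^\alpha(A(\tilde x-x)+\eta)$ gives
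$$\|\tilde x-x\|\le M(\|I^\alpha z\|+\varepsilon),\qquad \|I^\alpha z\|\le M(\|\tilde x-x\|+\varepsilon).\tag{3.6}$$

The next lemma is the main estimate. In part (i), the fractional power falls only on the *negative* part of the output error.

**Lemma 7** Let $\varepsilon$ be small, $0<p\le1$ and $\sigma:=\beta-p\in(0,1)$.

(i) If $\sigma\le\alpha$ or $\varepsilon=0$, then for every $b\in I$,
$$I^pz\le M\big(\mu(b)^{1-\sigma}+\omega(b)\big)\quad\text{a.e. on }[0,b].$$

(ii) For every $h>0$ and a.e. $t\in I$,
$$I^pz(t)\ge-M\int_h^\infty\frac{|v(t)-v(t-s)|}{s^{1+\sigma}}\,ds-\int_0^{2h}Y_p(s)u(t-s)\,ds.$$

(iii) If $\beta>1$, then for every $b\in I$, $I^pz\ge-M\omega(b)^{1-\sigma}$ a.e. on $[0,b]$.

**Proof** (i) We have $w=I^\sigma g$ with $g=(Y_0+\ell)*I^pz+I^{\alpha-\sigma}\eta_1$, where the last term is absent if $\varepsilon=0$. Hence
$$\Big\|I^pz-\sum_{j\ge0}\gamma_jI^{j\alpha}g\Big\|\le M\varepsilon.$$
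For $j\alpha\ge\sigma$ we have $I^{j\alpha}g=I^{j\alpha-\sigma}w$. These terms contribute at most $M\omega(b)$ on $[0,b]$. By Lemma 1, the sum of the remaining terms is the a.e. limit, along a sequence $h\downarrow0$, of
$$\int_h^\infty\big(w(t)-w(t-s)\big)K(s)\,ds,\qquad K(s)=\sum_{j\alpha<\sigma}\frac{\gamma_j(\sigma-j\alpha)}{\Gamma(1-\sigma+j\alpha)}s^{j\alpha-\sigma-1}.$$
There is $s_0\in(0,t_0)$ such that $0\le K(s)\le Ms^{-1-\sigma}$ on $(0,s_0]$. The integral over $s>s_0$ is at most $M\omega(b)$.

Now let $t\le b$ with $\tilde y(t)=0$. Then $t>2t_0$ and $w(t)=-y(t)\le0$. For $s\le s_0$ we obtain both
$$w(t)-w(t-s)\le\mu(b)\quad\text{and}\quad w(t)-w(t-s)\le y(t-s)-y(t)\le Ms.$$
The integral over $s\le s_0$ is therefore at most
$$M\int_0^\infty\min\{\mu(b),s\}s^{-1-\sigma}ds\le M\mu(b)^{1-\sigma}.$$
So the asserted bound holds a.e. on $\{\tilde y=0\}\cap[0,b]$. Where $\tilde y>0$ we have $z=-u\le0$. Lemma 2 extends the bound to $[0,b]$.

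(ii) Put $\chi_h=\chi(\cdot/h)$ and $R_h=Y_{-\beta}*(\chi_hY_p)$. Since $z\ge-u$,
$$I^pz\ge R_h*v-\big((1-\chi_h)Y_p\big)*u.$$
The function $R_1$ is smooth and vanishes on $(-\infty,1]$. For large $s$, the formula $R_1=Y_{-\sigma}-Y_{-\beta}*((1-\chi)Y_p)$ gives $R_1(s)=O(s^{-1-\sigma})$. The same formula, integrated once, gives $\int_0^sR_1=O(s^{-\sigma})$. By scaling,
$$|R_h(s)|\le Ms^{-1-\sigma}1_{\{s\ge h\}},\qquad\int_0^\infty R_h=0.$$
This proves (ii).

(iii) By (3.2) and a dyadic decomposition of $(0,2h)$, the last integral in (ii) is at most $Mh^{1-\sigma}$. Thus $I^pz\ge-M(\omega(b)h^{-\sigma}+h^{1-\sigma})$ on $[0,b]$. Take $h=\omega(b)$, or let $h\downarrow0$ if $\omega(b)=0$. □

**Theorem 1** Under (A1)–(A3), problem (2.1) has exactly one solution. Moreover:

(i) If $r\alpha\le1$, then $\Theta_y(\varepsilon)\le M\varepsilon$ for all $\varepsilon>0$.

(ii) If $(r-1)\alpha\le1<r\alpha$, there is $\kappa>0$, depending on the data, such that $\Theta_y(\varepsilon)\le M\varepsilon^\kappa$ for small $\varepsilon$.

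**Proof** For $\beta\le1$, use Lemmas 3 and 4. Let $\theta=\beta-1\in(0,1)$. The hypothesis of (ii) says that $\theta\le\alpha$. We assume that $\theta\le\alpha$ or $\varepsilon=0$, and prove stability and uniqueness together.

Put $Z=I^1z$, so that $v=I^\theta Z$. Let $[b,b']$ lie in one phase of the exact solution, with $b'-b\le\delta$, and suppose that $\omega(b)\le1$. Lemma 7(i) and (iii), with $p=1$, give
$$\|Z\|_b\le M\omega(b)^{1-\theta}.$$

In a contact phase, $w=\tilde y\ge0$ on $[b,b']$. In a free phase, $z=\tilde u\ge0$ there. Since $k\ge0$ on $[0,\delta]$, we then have on $[b,b']$
$$w\ge d+k*(z1_{[0,b]})=d+k'*I^1(z1_{[0,b]})\ge-M(\varepsilon+\|Z\|_b).$$
In both cases,
$$\mu(b')\le M\omega(b)^{1-\theta}.\tag{3.7}$$

For $t\in[b,b']$, Lemma 7(i) gives the upper bound
$$v(t)\le M\|Z\|_b+M(b'-b)^\theta\big(\mu(b')^{1-\theta}+\omega(b')\big).$$
Equation (3.5) gives the lower bound
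$$v(t)\ge-\mu(b')-M\omega(b)-M(b'-b)^\alpha\omega(b').$$
The constants do not depend on $b$ or $b'$. If $b'-b$ is below a fixed positive length, the terms containing $\omega(b')$ can be absorbed. With (3.7), this yields
$$\omega(b')\le M\omega(b)^{(1-\theta)^2}.$$

By Lemma 6, $I$ splits into a finite number $N$ of such intervals, with $N$ independent of $\varepsilon$. Since $\omega(0)=\varepsilon$, induction gives, for small $\varepsilon$,
$$\omega(T)\le M\varepsilon^\kappa,\qquad\kappa=(2-\beta)^{2N}.\tag{3.8}$$
Together with (3.5), this proves (ii). For $\varepsilon=0$ it gives $v=0$, and hence $z=0$. □

**Theorem 2** Assume (A1) and (A2).

(i) If $r=1$, then $\Theta_x(\varepsilon)\le M\varepsilon$ for all $\varepsilon>0$.

(ii) If $r=2$ and $\alpha\le1/2$, then $\Theta_x(\varepsilon)\le M\varepsilon^{1-\alpha}$ for small $\varepsilon$.

(iii) If $r=2$ and $\alpha>1/2$, then $\Theta_x(\varepsilon)\le M\varepsilon^{\kappa(1-\alpha)}$ for small $\varepsilon$, with $\kappa$ as in (3.8).

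**Proof** Condition (A3) is automatic here. By (3.6), it suffices to bound $\|I^\alpha z\|$. Part (i) follows from Lemma 4(i).

For $r=2$, apply Lemma 7 with $p=\sigma=\alpha$. If $\alpha>1/2$, parts (i) and (iii) of that lemma, together with (3.8), prove (iii).

Let $\alpha\le1/2$. Lemma 4(i) gives $\omega(T)\le M\varepsilon$, so Lemma 7(i) gives $I^\alpha z\le M\varepsilon^{1-\alpha}$. For the lower bound, apply (3.1) to both $u$ and $\tilde u$. Combined with $\|v\|\le M\varepsilon$, this gives
$$|v(t)-v(t-s)|\le M\min\{\varepsilon,s\}+M\varepsilon\min\{1,s^\alpha\}.$$
Since $u$ is bounded, Lemma 7(ii) with $h=\varepsilon^{1/\alpha}$ yields
$$I^\alpha z\ge-M\big(\varepsilon^{1-\alpha}+\varepsilon(1+|\log\varepsilon|)\big)\ge-M\varepsilon^{1-\alpha}.$$
This proves (ii). □

**Theorem 3** Assume (A1)–(A3).

(i) If $r=2$ and the first contact is transversal, then $\Theta_x(\varepsilon)\ge c\varepsilon^{1-\alpha}$ for small $\varepsilon$.

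(ii) If $r\ge3$ and $u\not\equiv0$, then $\Theta_x(\varepsilon)=\infty$ for every $\varepsilon>0$.

(iii) If $(r-1)\alpha>1$ and $u\not\equiv0$, then $\Theta_y(\varepsilon)=\infty$ for every $\varepsilon>0$.

**Proof** (i) We delay the impact. For small $h>0$, put
$$\tilde u=u(\cdot-h),\qquad d=\chi(\cdot/t_0)\big(q(\cdot-h)-q\big).$$
The function $q+d+k*\tilde u$ is positive on $[0,2t_0]$, where $\tilde u=0$, and equals $y(\cdot-h)$ afterwards. So $\tilde u$ solves $\mathrm{CP}(q+d)$. Since $d=I^\alpha(I^{1-\alpha}d')$ and $\|d'\|\le Mh$, Lemma 3 gives an $Mh$-solution.

Let $b$ be the first contact time. By uniqueness on $[0,b]$, we have $u=0$ there, so $z=-u$ on $[0,b+h]$. Transversality and $y(b+h)\ge0$ give
$$ch\le-q(b+h)\le(k*u)(b+h)\le MI^\alpha(I^\alpha u)(b+h)\le Mh^\alpha\|I^\alpha z\|.$$
Now use (3.6) and take $h$ proportional to $\varepsilon$.

(ii) Let $\zeta\ge0$ be bounded and vanish outside $\{y=0\}$. Put
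$$\tilde u=u+\zeta,\qquad\tilde x=x+BI^\alpha\zeta+ABI^{2\alpha}\zeta .$$
Since $CB=CAB=0$, the output is unchanged and complementarity holds. The residual is $\eta=-A^2BI^{2\alpha}\zeta$.

Because $u\not\equiv0$, the set $\{y=0\}$ has positive measure. Let $t_1$ be a density point of it. For small $h$, the set $E=\{y=0\}\cap[t_1-h,t_1]$ has measure at least $h/2$. Hence
$$\|I^\alpha1_E\|\ge ch^\alpha,\qquad\|I^{2\alpha}1_E\|\le Mh^{\min\{2\alpha,1\}}.$$
Take $\zeta=c_1\varepsilon h^{-\min\{2\alpha,1\}}1_E$ with a small fixed $c_1>0$. Then $\|\eta\|\le\varepsilon$, while $\|\tilde x-x\|\to\infty$ as $h\downarrow0$.

(iii) Here $\theta=\beta-1>\alpha$. We use a small residual to conceal a large impulse. By Lemma 6 and (3.3), there is an interval $[t_1,t_2]$ of length at most $\delta$ on which $y=0$ and $u$ is bounded.

Fix $m\ge1$ and let $h$ be small. On $[0,t_1+3h]$, let $\tilde u$ equal $u$ before $t_1$, $m/h$ on $[t_1,t_1+h]$, and $0$ afterwards. With $z=\tilde u-u$, put
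$$d(t)=-\Big(1-\chi\Big(\frac{t-t_1}h\Big)\Big)(k*z)(t),$$
extended by zero. This function is supported in $[t_1,t_1+2h]$. On $[0,t_1+3h]$,
$$q+d+k*\tilde u=y+\chi\Big(\frac{\cdot-t_1}h\Big)\,(k*z).$$
The last term vanishes up to $t_1+h$. On $[t_1+h,t_1+3h]$ it is nonnegative, because $k*z\ge cmh^\theta-Mh^\beta>0$ there. So $\tilde u$ solves $\mathrm{CP}(q+d)$ on $[0,t_1+3h]$. Since $L*d$ is analytic on $(t_1+2h,\infty)$, Lemma 6 extends this solution to $I$.

On the support of $d$ we have $|k*z|\le Mmh^\theta$ and $|k'*z|\le Mmh^{\theta-1}$. Thus $|d'|\le Mmh^{\theta-1}$, and
$$\|I^{1-\alpha}d'\|\le Mmh^{\theta-\alpha}\to0\qquad(h\downarrow0).$$
By Lemma 3, we obtain an $\varepsilon$-solution for all small $h$. On the other hand, $\tilde u\ge0$ and $k\ge0$ on $[0,\delta]$, so
$$w(t_2)\ge\frac mh\int_{t_1}^{t_1+h}k(t_2-s)\,ds-\int_{t_1}^{t_2}k(t_2-s)u(s)\,ds .$$
The first term tends to $mk(t_2-t_1)$, and the second does not depend on $m$ or $h$. Since $m$ is arbitrary, $\Theta_y(\varepsilon)=\infty$. □

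## 4 Examples

**Example 1** Let $0<\alpha\le1/2$ and consider, on $[0,1]$,
$${}^cD^{\alpha,1}_{0^+}x_1=x_2,\qquad{}^cD^{\alpha,1}_{0^+}x_2=u,\qquad0\le u\perp x_1\ge0,\qquad x(0)=(1,-1).$$
Here $r=2$ and $q(t)=1-t^\alpha/\Gamma(1+\alpha)$, so the first contact is transversal. Theorems 1–3 give, for small $\varepsilon$,
$$\Theta_y(\varepsilon)\le M\varepsilon,\qquad c\varepsilon^{1-\alpha}\le\Theta_x(\varepsilon)\le M\varepsilon^{1-\alpha}.$$
The system is generalized Ulam–Hyers stable but not Ulam–Hyers stable.

The next example shows that the exponents in Theorems 1(ii) and 2(iii) cannot depend on $\alpha$ and $r$ alone. Its solution grazes the constraint $N$ times, and each grazing amplifies the error.

**Example 2** Let $0<\alpha<1$, $(r-1)\alpha\le1<r\alpha$ and $N\ge1$. Put $T=N+1$ and $n=\max\{2N+1,r+1\}$. In the standard basis of $\mathbb R^n$, define
$$Ae_1=0,\qquad Ae_{j+1}=e_j,\qquad C=e_1^{\top},\qquad B=e_r-\lambda e_{r+1}.$$
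Then $k=Y_\beta-\lambda Y_{\beta+\alpha}$. Choose $\lambda>0$ so large that $k<0$ on $[1/2,\infty)$. Since $CA^j=e_{j+1}^\top$ for $j<n$, we can choose $x_0$ so that
$$q(t)=\prod_{j=1}^N(t^\alpha-j^\alpha)^2 .$$
Conditions (A1)–(A3) hold, and the unique solution has $u=0$ and $y=q$.

**Theorem 4** For the system of Example 2 and all small $\varepsilon>0$,
$$\Theta_x(\varepsilon)\ge\Theta_y(\varepsilon)\ge c\,\varepsilon^{\left(\frac{3-r\alpha}2\right)^N}.$$
The exponent tends to zero as $N\to\infty$.

**Proof** The first inequality holds because $y=x_1$. Put $\theta=\beta-1$. By Lemma 6, started from $\tilde u=0$ near the origin, $\mathrm{CP}(q-\varepsilon t^\alpha)$ has a solution $\tilde u$. By Lemma 3, it gives an $M\varepsilon$-solution.

Theorem 1 shows that $\tilde y\to q$ uniformly as $\varepsilon\to0$. So, for small $\varepsilon$, the multiplier $\tilde u$ vanishes outside the intervals $\Delta_j=[j-\frac14,j+\frac14]$, $1\le j\le N$. Put
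$$m_j=\int_{\Delta_j}\tilde u,\qquad\varepsilon_j=\varepsilon+m_1+\dots+m_{j-1}.$$
Since $k$ is continuous and negative on $[1/2,T]$, for $t\in\Delta_j$ we have
$$\tilde y(t)=q(t)-g_j(t)+\int_{j-1/4}^tk(t-s)\tilde u(s)\,ds,\qquad c\varepsilon_j\le g_j(t)\le M\varepsilon_j,\tag{4.1}$$
where $g_j$ collects $\varepsilon t^\alpha$ and the contributions of the earlier intervals. In the same way, $q(T)-\tilde y(T)\ge c\varepsilon_{N+1}$.

Because $q(j)=0$ and $\tilde y(j)\ge0$, formula (4.1) shows that $\tilde u$ does not vanish a.e. on $[j-\frac14,j]$. So $\tilde y$ has a first zero $s_j$ in this interval. At that point the integral in (4.1) vanishes, and hence
$$c(j-s_j)^2\le q(s_j)=g_j(s_j)\le M\varepsilon_j .$$
Evaluating (4.1) at $t=j$ and using $k\le Y_\beta$, we obtain
$$c\varepsilon_j\le\int_{s_j}^jk(j-s)\tilde u(s)\,ds\le M(j-s_j)^\theta m_j\le M\varepsilon_j^{\theta/2}m_j .$$
Thus $\varepsilon_{j+1}\ge m_j\ge c\varepsilon_j^{1-\theta/2}$. After $N$ steps,
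$$\|\tilde y-y\|\ge c\,\varepsilon_{N+1}\ge c\,\varepsilon^{(1-\theta/2)^N}.$$
Since $1-\theta/2=(3-r\alpha)/2$, replacing $\varepsilon$ by $\varepsilon/M$ completes the proof. □

Multiplying $A$ and $B$ by the same positive constant rescales time. With Remark 2, this gives such examples on every prescribed interval and for every $\rho>0$.

## References

1. Pang JS, Stewart DE. Differential variational inequalities. Math Program. 2008; 113: 345–424.
2. Loi NV, Vu MQ. Uniqueness and Hyers–Ulam stability results for differential variational inequalities with nonlocal conditions. Differ Equ Dyn Syst. 2018.
3. Du J, Lu C, Jiang Y, Xie H. Uniqueness and stability for generalized Caputo fractional differential quasi-variational inequalities. Manuscript.
4. Wu ZB, Zhang QG, Chen T, Zeng Y, Huang NJ, Xiao YB. A new fractional differential quasi-variational inequality with Mittag-Leffler kernel in Hilbert spaces and its applications. arXiv:2503.02669.
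5. Heemels WPMH, Schumacher JM, Weiland S. Linear complementarity systems. SIAM J Appl Math. 2000; 60: 1234–1269.
6. Stewart DE. Convolution complementarity problems with application to impact problems. IMA J Appl Math. 2006; 71: 92–119.
7. Stewart DE, Wendt TJ. Fractional index convolution complementarity problems. Nonlinear Anal Hybrid Syst. 2007; 1: 124–134.
8. Stewart DE. Dynamics with Inequalities: Impacts and Hard Constraints. Philadelphia: SIAM; 2011.
9. Stewart DE. Nonuniqueness and fractional index convolution complementarity problems. Electron J Differ Equ. 2014; No. 226: 1–9.
10. Harrison JM, Reiman MI. Reflected Brownian motion on an orthant. Ann Probab. 1981; 9: 302–308.
11. Ballard P. The dynamics of discrete mechanical systems with perfect unilateral constraints. Arch Ration Mech Anal. 2000; 154: 199–274.
12. Nordmark AB. Non-periodic motion caused by grazing incidence in an impact oscillator. J Sound Vib. 1991; 145: 279–297.
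13. Samko SG, Kilbas AA, Marichev OI. Fractional Integrals and Derivatives: Theory and Applications. Yverdon: Gordon and Breach; 1993.
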